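\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Cost of Thresholding in Iteratively Reweighted Least Squares for $\ell_\infty$ and $\ell_1$ Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ene and Vladu solve $\ell_\infty$ and $\ell_1$ regression in $m$ variables by a version of iteratively reweighted least squares (IRLS). Their $\ell_\infty$ method reweights only the coordinates that exceed a target $M$ by a factor $1+\eps$, and it averages its iterates. We determine how far such a method can be improved, with and without the averaging.

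Consider any rule that keeps equal weights on the coordinates that have never exceeded a fixed target, and outputs an affine combination of its iterates. For $256/m\le\eps\le1/4$ it needs $\Omega(m^{1/3}/\eps^{2/3})$ iterations on an unweighted planar graph, whatever its step lengths. For $\eps\ge m^{-0.99}$, a slight modification of the Ene--Vladu algorithm matches this up to a constant factor, with no phases and no $1/\eps^2$ term.

The individual iterates are far slower. The first $\Omega(m)$ of them can all have norm at least $(1+2\eps)M$ although the optimum is at most $M/2$. The cause is the gap between the target and the threshold. If the threshold is $(1+\delta)M$ with $0\le\delta\le1/2$, and the optimum is at most $M/2$, then the worst-case time until an iterate has norm at most $2M$ is $\widetilde\Theta(m^{1/3}+\delta^2m)$. Setting $\delta=0$ gives an IRLS method that needs no averaging and takes $\widetilde O(m^{1/3}/\eps^{4/3})$ iterations.
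\end{abstract}

\section{Introduction}

Minimizing the $\ell_\infty$ or $\ell_1$ norm over an affine space $\F=\{x\in\R^m:Ax=b\}$ is a basic task, which includes undirected maximum flow and shortest paths. One of the oldest approaches is iteratively reweighted least squares~\cite{Law61}. Given positive weights $r$, it computes
\[
x(r)=\arg\min_{x\in\F}\ \sum_i r_ix_i^2 ,
\]
adjusts the weights, and repeats.

Ene and Vladu~\cite{EV19} found a very simple adjustment whose analysis does not depend on the conditioning of $A$. Let $M$ be a guess for $\OPT=\min_{x\in\F}\|x\|_\infty$. Starting from $r^{(0)}=\mathbf 1$, set
\begin{equation}\label{eq:irls}
x^{(t)}=x(r^{(t)}),\qquad
r^{(t+1)}_i=r^{(t)}_i\alpha^{(t)}_i,\qquad
\alpha^{(t)}_i=\begin{cases}(x^{(t)}_i/M)^2&\text{if }|x^{(t)}_i|\ge(1+\delta)M,\\ 1&\text{otherwise.}\end{cases}
\end{equation}
They take $\delta=\eps$ and maintain an average of the iterates of moderate norm. For a version that runs in phases, they state a bound of $O(m^{1/3}\log(1/\eps)/\eps^{2/3}+\log m/\eps^2)$ iterations to find a solution of norm $(1+\eps)M$ or to certify that $\OPT\ge(1-\eps)M$.

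This leaves two questions. First, their experiments are much faster than the bound, and faster still with longer steps. Can a better analysis, or a better choice of step lengths, improve the leading term? Second, IRLS is normally used by returning a least squares solution, not an average. Is the averaging only a device of the proof?

The answer to both questions is no. The second answer depends on a feature of~\eqref{eq:irls} that looks harmless, the \emph{dead zone} between $M$ and $(1+\delta)M$ in which a violated coordinate is left alone. With a dead zone, the individual iterates can need a number of steps linear in $m$. Without one, they converge with the same exponent $1/3$ as the average, provided that the target has some slack.

\subsection{Main Theorems}

Our first lower bound allows arbitrary step lengths, which may be chosen with full knowledge of the instance. The weights need not be monotone.

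\begin{definition}
A sequence of positive weight vectors $r^{(0)},r^{(1)},\dots$, with iterates $x^{(t)}=x(r^{(t)})$, is \emph{$M$-thresholded} if each $r^{(t)}$ is constant on the set $\{i:|x^{(s)}_i|\le M\text{ for all }s<t\}$.
\end{definition}

Iteration~\eqref{eq:irls} is $M$-thresholded for every $\delta\ge0$. So is the long-step variant in the experiments of~\cite{EV19}, when its target is kept fixed.

\begin{theorem}[Averaged iterates]\label{thm:avg}
Let $M>0$.
\begin{enumerate}
\item[(a)] Let $256/m\le\eps\le1/4$. There are an unweighted planar graph with $m$ edges and incidence matrix $A$, and a demand vector $b$, such that $\OPT\le(1-2\eps)M$ and the following holds. For every $M$-thresholded sequence, every affine combination of the first $\lceil m^{1/3}\eps^{-2/3}/128\rceil$ iterates has $\ell_\infty$ norm at least $(1+8\eps)M$.
\item[(b)] Let $1/m\le\eps\le1/2$. On every instance, the algorithm \textsc{Averaged-IRLS}, which runs~\eqref{eq:irls} with $\delta=\eps/2$, returns an average of iterates with $\ell_\infty$ norm at most $(1+\eps)M$, or a certificate that $\OPT\ge(1-\eps)M$. It takes
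\[
O\!\left(\frac{m^{1/3}}{\eps^{2/3}}\cdot\frac{\log m}{\log(2\eps m)}\right)
\]
iterations.
\end{enumerate}
\end{theorem}

For $m^{-0.99}\le\eps\le1/4$, the complexity of this class of methods is therefore $\Theta(m^{1/3}/\eps^{2/3})$. Part~(a) is not a lower bound for all algorithms. In particular, it does not cover nonuniform starting weights, or the phased algorithm of~\cite{EV19}, whose early phases lower the target. Part~(b) shows that the bound stated for the phased algorithm holds without phases.

\begin{theorem}[Individual iterates]\label{thm:last}
Let $M>0$ and $0<\eta\le1$, and let $x^{(t)}$ be the iterates of~\eqref{eq:irls}.
\begin{enumerate}
\item[(a)] There is an absolute constant $c>0$ such that, for every $m$ and $0<\delta\le\eta$, some instance in $m$ variables has $\OPT\le M/2$ and
\[
\|x^{(t)}\|_\infty\ge(1+\delta+\eta)M\qquad\text{for all }t<\lfloor c\,\delta^2m/\eta^2\rfloor .
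\]
\item[(b)] Let $0\le\delta\le1$ and $0<\gamma<1$. On every instance with $\OPT\le(1-\gamma)M$, the total number of indices $t$ with $\|x^{(t)}\|_\infty\ge(1+\delta+\eta)M$ is
\[
O\!\left(\frac{\delta^2m}{\gamma^2\eta^2}+\Big(\frac{m}{\gamma^2\eta^2}\Big)^{1/3}\log^{7/3}\frac{2m}{\gamma\eta}\right).
\]
\end{enumerate}
\end{theorem}

For the rule of~\cite{EV19}, part~(a) with $\delta=\eta=\eps$ gives $\Omega(m)$ iterates of norm at least $(1+2\eps)M$. At constant accuracy, the two theorems determine the cost of a dead zone of any width.

\begin{corollary}\label{cor:tight}
Let $0\le\delta\le1/2$. Over instances with $\OPT\le M/2$, the worst-case number of iterations of~\eqref{eq:irls} until $\|x^{(t)}\|_\infty\le2M$ is $\Omega(m^{1/3}+\delta^2m)$ and $O(m^{1/3}\log^{7/3}m+\delta^2m)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:avg}(a) with $\eps=1/4$, Theorem~\ref{thm:last}(a) with $\eta=1$, and Theorem~\ref{thm:last}(b) with $\gamma=\eta=1/2$.
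\end{proof}

With $\delta=0$ and $\gamma=\eta=\eps$, Theorem~\ref{thm:last}(b) says that the update $r_i\leftarrow r_i\max\{1,x_i^2/M^2\}$ solves the approximate decision problem on its own in $\widetilde O(m^{1/3}/\eps^{4/3})$ iterations.\footnote{The tilde hides factors polylogarithmic in $m/\eps$.} We do not know whether the exponent $4/3$ is optimal. Section~\ref{sec:lone} transfers both theorems to $\ell_1$ regression.

Our instances also show that the algorithm in~\cite{EV19} needs a small correction.

\begin{corollary}\label{cor:printed}
For every $0<\eps\le1/2$, Algorithm~1 of~\cite{EV19}, as printed in the arXiv version and including its averaging steps, takes $\Omega(m)$ iterations on some instance with $\OPT\le M/2$.
\end{corollary}

This contradicts Lemma~4.6 of that paper. The algorithm uses $(1+\eps)M$ both as its threshold and as its acceptance level, while the proof counts a coordinate below the threshold as if it were at most $M$. Separating the two levels repairs the argument. We do so here, as does the later work~\cite{ENV25b}. The repair does not affect Theorem~\ref{thm:last}(a).

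\subsection{Relation to Previous IRLS Methods and Lower Bounds}

The exponent $1/3$ originates with Christiano et al.~\cite{CKMST11} and was extended to regression by Chin et al.~\cite{CMMP13}. Accelerated second-order methods reach $\widetilde O(m^{1/3}/\eps^{2/3})$ linear system solves~\cite{CJJ20}, and Lewis weights replace $m$ by the rank $d$ of an overconstrained problem~\cite{JLS22}. Ene, Nguyen and Vladu extended thresholded IRLS to $\ell_p$ norms~\cite{ENV25a}, and obtained $\widetilde O(d^{1/3}/\eps+1/\eps^2)$ iterations for $\ell_\infty$~\cite{ENV25b}. Both extensions have a dead zone, and both analyses rely on averaging. We are not aware of an earlier $\widetilde O(m^{1/3})$ guarantee for the individual least squares solutions of an IRLS method for $\ell_\infty$ regression.

The negative results that we know concern other methods. Classical versions of IRLS for $\ell_1$ can fail to converge to the optimum~\cite{SV16,ABH19}. The directed slime mold dynamics has a lower bound in terms of its step size and the gap between path costs~\cite{BBKKM19}. The lower bound for ball optimization oracles in~\cite{CJJ20} also has the exponent $2/3$, but it is about general convex functions and a different oracle. For saddle point problems, Golowich et al.~\cite{GPDO20} showed that the last iterate of the extragradient method is quadratically slower than the average. For constant $\delta$, the gap here is cubic.

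We borrow several ideas. The energy invariant and the division of iterates according to their norm come from~\cite{EV19}. Comparing one edge with $K$ parallel paths of length $K$ is the basic example of~\cite{CKMST11}. Instances that reveal one level per iteration go back to Nemirovski and Yudin~\cite{NY83}. Recovering an instance from the Gram matrix of a desired trajectory is in the spirit of performance estimation~\cite{DT14}.

\section{Preliminaries}

\subsection{Basic Notation}

Scalar operations on vectors act coordinatewise, and $u_+=\max\{u,0\}$. For positive weights $r$, we write $\|x\|_r^2=\ip{r}{x^2}$. For a matrix $N$, the norm $\|N\|_{\infty\to\infty}$ is its largest absolute row sum. The \emph{energy} of $r$ is $\E(r)=\|x(r)\|_r^2$.

The iterates depend on $(A,b)$ only through $\F$, which we assume is nonempty. Every nonempty affine subspace of $\R^m$ arises in this way. A point $x\in\F$ equals $x(r)$ if and only if $rx$ is orthogonal to all differences of points of $\F$. Hence, for every $w\in\F$,
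\begin{equation}\label{eq:pyth}
\ip{r\,x(r)}{w}=\E(r),\qquad \|w\|_r^2=\E(r)+\|w-x(r)\|_r^2 .
\end{equation}

\subsection{Proof Technique}

The instance for Theorem~\ref{thm:avg}(a) is a sequence of nested Wheatstone bridges. A surplus of flow must pass through all of them, but a balanced bridge passes nothing on, and each iteration can unbalance only one more. A background flow fills the bottleneck edges exactly to the target. They then have little room to absorb the surplus, yet a thresholded rule cannot single them out. This is where the factor $\eps^{-2/3}$ comes from.

For Theorem~\ref{thm:last}(a), note that a dead zone makes the update discontinuous. A coordinate just below the threshold needs only a tiny push to have its weight multiplied by about $(1+\delta)^2$. Such coordinates can be made to fall one after another, like dominoes. When $\Theta(\eta^2/\delta^2)$ of them fall together, they can also push one further coordinate $\eta$ above the threshold. We write down this trajectory first and then build an affine space that produces it.

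Both upper bounds track the deficit $\|r\|_1-\E(r)/M^2$. Ene and Vladu show that it never increases. We compute its decrease exactly, and find that it pays for the squared violation of the \emph{next} iterate. For individual iterates, we also show that the decrease still to come soon becomes small.

\subsection{Approximate Solutions and Infeasibility Certificates}

As in~\cite{EV19}, an \emph{approximate solution} is a point $x\in\F$ with $\|x\|_\infty\le(1+\eps)M$. An \emph{infeasibility certificate} is a weight vector $r$ with $\E(r)\ge(1-\eps)^2M^2\|r\|_1$. Evaluating $\|\cdot\|_r^2$ at an optimal point gives
\begin{equation}\label{eq:weak}
\E(r)\le\OPT^2\,\|r\|_1 ,
\end{equation}
so a certificate proves that $\OPT\ge(1-\eps)M$. The instance of Theorem~\ref{thm:avg}(a) has no certificate, and so any correct method must find an approximate solution there.

\section{The Algorithms}

\subsection{The $\ell_\infty$ Minimization Algorithms}

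\paragraph{\textsc{Averaged-IRLS}.} Let $\rho=3(\eps m)^{1/3}$, and run~\eqref{eq:irls} with $\delta=\eps/2$. After computing $x^{(t)}$, do the following.
\begin{enumerate}
\item If $\E(r^{(t)})\ge(1-\eps)M^2\|r^{(t)}\|_1$, return $r^{(t)}$.
\item If $\|x^{(t)}\|_\infty\le\rho M$, call $x^{(t)}$ \emph{narrow} and form the average of all narrow iterates so far. If the average has $\ell_\infty$ norm at most $(1+\eps)M$, return it.
\end{enumerate}
The main differences from Algorithm~1 of~\cite{EV19} are the values of $\delta$ and $\rho$, and the direct test for a certificate.

\paragraph{\textsc{Plain-IRLS}.} Run~\eqref{eq:irls} with $\delta=0$, and return the first iterate with $\ell_\infty$ norm at most $(1+\eps)M$. If the number of unsuccessful iterations exceeds the bound of Theorem~\ref{thm:last}(b) for $\gamma=\eta=\eps$, report that $\OPT>(1-\eps)M$.

\paragraph{Correctness.} \textsc{Averaged-IRLS} checks its output explicitly. The negative answer of \textsc{Plain-IRLS} is correct by Theorem~\ref{thm:last}(b), although it comes without a certificate.

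\subsection{The $\ell_1$ Minimization Algorithms}\label{sec:lone}

Let $b\ne0$, and consider the affine space
\[
\F^*=\{A^\top\phi:\ b^\top\phi=1\}.
\]
By duality, $\min_{x\in\F}\|x\|_1=1/\min_{y\in\F^*}\|y\|_\infty$. Given conductances $\sigma>0$, solve $A\,\mathrm{diag}(\sigma)A^\top\phi=b$, and put $x=\sigma A^\top\phi\in\F$ and $y=A^\top\phi/b^\top\phi\in\F^*$. The vector $\sigma y$ is a multiple of $x$, so it is orthogonal to $A^\top\psi$ whenever $b^\top\psi=0$. Thus $y$ is the least squares point of $\F^*$ for the weights $\sigma$, and its energy is $1/b^\top\phi$. The $\ell_1$ update of~\cite{EV19} is iteration~\eqref{eq:irls} on $\F^*$, with target $1/M$ and $1+\delta=1/(1-\eps)$, apart from ties at the threshold.

Run \textsc{Averaged-IRLS} on $\F^*$ with target $1/M$. If it returns weights $\sigma$, then by Cauchy--Schwarz
\[
\|x\|_1^2\le\|\sigma\|_1\,b^\top\phi\le M^2/(1-\eps)\le(1+\eps)^2M^2 .
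\]
If it returns an average, that point of $\F^*$ certifies $\min_{x\in\F}\|x\|_1\ge(1-\eps)M$. So Theorem~\ref{thm:avg}(b) also holds for the $\ell_1$ decision problem.

Conversely, every affine space that avoids the origin has the form $\F^*$. Take the rows of $A$ to be one of its points followed by a basis of its direction space, and take $b=e_1$. Both of our hard instances avoid the origin, since their least squares points are nonzero. The instance of Theorem~\ref{thm:avg}(a) with target $1/M$ becomes an $\ell_1$ instance, no longer given by a graph, whose optimum is at least $M/(1-2\eps)>(1+\eps)M$. A method must then exhibit $y\in\F^*$ with $\|y\|_\infty\le1/((1-\eps)M)<(1+8\eps)/M$, so the same lower bound applies. Theorem~\ref{thm:last} applies to the normalized potential differences $y$ in the same way.

\section{The Hard Instances}

By scaling $b$, we assume from now on that $M=1$.

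\subsection{The Lower Bound for Averaged Iterates}

Set
\[
K=\lfloor(16\eps m)^{1/3}\rfloor\ge16,\qquad L=\lfloor K/(64\eps)\rfloor\ge1 .
\]
Then $L\ge K/(128\eps)\ge m^{1/3}\eps^{-2/3}/128$.

A \emph{cable} consists of $K$ internally disjoint paths of length $K$ between two vertices. With unit weights it has effective resistance $1$, like a single edge. Take vertices $u_0,\dots,u_L$ and $v_0,\dots,v_L$. For $1\le j\le L$, \emph{section $j$} consists of
\begin{itemize}
\item a cable between $u_{j-1}$ and $u_j$, and a cable between $v_{j-1}$ and $v_j$;
\item two single edges, called \emph{rungs}, oriented $u_{j-1}\to v_j$ and $u_j\to v_{j-1}$.
\end{itemize}
One more cable, the \emph{core}, is oriented from $u_L$ to $v_L$.

Section $j$ forms a cycle through $u_{j-1},u_j,v_{j-1},v_j$. All later sections and the core can be drawn inside this cycle, attached at the opposite corners $u_j$ and $v_j$, so the graph is planar. It has $(2L+1)K^2+2L\le4LK^2\le m$ edges. We add a pendant path at $u_0$ to reach exactly $m$.

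The \emph{$u$-side} consists of the vertices $u_j$, the cables between them, and the pendant path. The \emph{$v$-side} consists of the vertices $v_j$ and the cables between them. Let the potential $\phi^\circ$ be $1$ on the $u$-side, $0$ on the $v$-side, and linear along the core. The background flow $x^\circ=A^\top\phi^\circ$ equals $1$ on rungs, $1/K$ on core edges, and $0$ elsewhere. The demand is
\[
b=Ax^\circ+\tfrac K4\,(e_{u_0}-e_{v_0}).
\]
Let $H_j$ be the union of the core and sections $j,\dots,L$. In particular, $H_{L+1}$ is the core.

\begin{lemma}\label{lem:bridge}
Let $1\le j\le L$. If $r$ is constant on $H_j$, then $x(r)=x^\circ$ on $H_{j+1}$.
\end{lemma}

\begin{proof}
By optimality, $r\,x(r)$ is the vector of differences of a potential. Since $r$ is constant on $H_j$, the restriction of $x(r)-x^\circ$ to $H_j$ is also a vector of potential differences. The subgraph $H_j$ meets the remaining edges only at $u_{j-1}$ and $v_{j-1}$, so this restriction conserves flow at every other vertex. It is therefore a multiple of the unit electrical flow from $u_{j-1}$ to $v_{j-1}$ in $H_j$ with unit weights.

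That electrical flow is induced by the potential that equals $1/2$ at $u_{j-1}$, equals $-1/2$ at $v_{j-1}$, vanishes on $H_{j+1}$, and is linear along the two cables of section $j$. Indeed, $u_j$ receives $1/2$ through a cable and sends $1/2$ through a rung, while $v_j$ receives $1/2$ through a rung and sends $1/2$ through a cable. This flow vanishes on $H_{j+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avg}(a)]
To bound $\OPT$, start from $x^\circ$ and remove $2\eps$ units from each of the $2L$ rungs. Send these units, and the $K/4$ additional ones, along the $u$-side, through the core, and back along the $v$-side. Every cable then carries at most $4\eps L+K/4+1\le K/2$ units, which we split evenly among its $K$ paths. Hence $\OPT\le\max\{1-2\eps,1/2\}=1-2\eps$.

Now take a $1$-thresholded sequence. We claim that $x^{(t)}=x^\circ$ on $H_{t+2}$ for $0\le t<L$. By induction, all iterates before $x^{(t)}$ agree with $x^\circ$ on $H_{t+1}$. Since $\|x^\circ\|_\infty\le1$, the vector $r^{(t)}$ is constant on $H_{t+1}$, and Lemma~\ref{lem:bridge} proves the claim.

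An affine combination of $x^{(0)},\dots,x^{(L-1)}$ therefore routes $b$ and agrees with $x^\circ$ on the core. Flow leaves the $u$-side only through the core and the rungs, so the rungs carry $2L+K/4$ units in total. One of them carries at least $1+K/(8L)\ge1+8\eps$.
\end{proof}

\subsection{The Lower Bound for Individual Iterates}

Fix $0<\delta\le\eta\le1$ and an integer $T\ge1$. For a sequence of vectors $z^0,\dots,z^T$, write $\Delta z^t=z^t-z^{t-1}$.

\paragraph{Waves.} Let $1\le a<1+\delta<p$, and put $h=p-a$ and $q=h/p$. Define two functions on the integers by
\[
f(d)=\begin{cases}a&d<0,\\ p&d=0,\\ 1-q^d&d>0,\end{cases}
\qquad\qquad
g(d)=\begin{cases}f(d)&d\le0,\\ p^2f(d)&d>0.\end{cases}
\]
The \emph{$(a,p)$-wave} has coordinates $j=0,\dots,T$. At time $t\in\{0,\dots,T\}$ its values are $f^t_j=f(t-j)$. Coordinate $j$ reaches the threshold only at time $j$, when rule~\eqref{eq:irls} would raise its weight from $1$ to $p^2$. Its weight times its value at time $t$ would then be $g^t_j=g(t-j)$.

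\begin{lemma}\label{lem:sym}
The $T\times T$ matrix $G$ with entries $G_{ts}=\ip{\Delta g^t}{\Delta f^s}$ is symmetric.
\end{lemma}

\begin{proof}
Let $s<t$ and $D=t-s$. The weights at times $s$ and $t$ differ exactly on the coordinates $s\le j<t$. Using $a=p(1-q)$, we get
\[
\ip{g^t}{f^s}-\ip{g^s}{f^t}
=(p^2-1)\Big(p(1-q^D)+a\sum_{d=1}^{D-1}(1-q^d)\Big)
=(p^2-1)\,a\,(t-s).
\]
The first and last expressions are antisymmetric in $s$ and $t$, so they agree for all $s,t$. Taking differences in both variables gives $G_{ts}-G_{st}=0$.
\end{proof}

Let $f'(d)=f(d)-f(d-1)$ and $g'(d)=g(d)-g(d-1)$. Directly from the definitions,
\begin{equation}\label{eq:incr}
\begin{aligned}
f'(1)&=-(p-1+q),&\qquad \sum_{d\ne1}|f'(d)|&=h+q,\\
g'(1)&=p(a-1),& \sum_{d\ne1}|g'(d)|&=(1+p)h.
\end{aligned}
\end{equation}
We have $G_{ts}=\sum_{j=0}^Tg'(t-j)f'(s-j)$. Within row $t$, each product $g'(d)f'(d')$ occurs at most once, and $g'(1)f'(1)$ occurs on the diagonal. Therefore
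\begin{equation}\label{eq:rows}
\|G-f'(1)g'(1)I\|_{\infty\to\infty}\le\|f'\|_1\|g'\|_1-|f'(1)g'(1)| .
\end{equation}

We use two kinds of wave. A \emph{driver} has any fixed parameters $a<1+\delta<p$ with $p-a\le\delta/100$. The \emph{spike} has $a=1$ and $p=1+\delta+\eta$. Concatenate
\[
B=\lceil512\,\eta^2/\delta^2\rceil
\]
copies of the driver and one spike. Let $\xi^t$ be the resulting vector of values, and $\zeta^t$ the vector of weighted values. Note that $\zeta^0=\xi^0$ and $\|\xi^t\|_\infty\le3$. All implied constants below are absolute.

\begin{lemma}\label{lem:root}
There is a symmetric invertible $T\times T$ matrix $S$ such that $(S^2)_{ts}=-\ip{\Delta\zeta^t}{\Delta\xi^s}$ and
\[
\|S\|_{\infty\to\infty}=O(\delta\sqrt B),\qquad \|S^{-1}\|_{\infty\to\infty}=O\big(1/(\delta\sqrt B)\big).
\]
Moreover, $\|\Delta\xi^t\|_1$ and $\|\Delta\zeta^t\|_1$ are $O(B\delta)$ for every $t$.
\end{lemma}

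\begin{proof}
For the driver,~\eqref{eq:incr} gives $\delta\le-f'(1)\le1.02\delta$ and $0.99p\delta\le g'(1)\le2.01\delta$. It also gives $\|f'\|_1\le1.03|f'(1)|$ and $\|g'\|_1\le1.03g'(1)$. Thus $\lambda_0=-f'(1)g'(1)$ lies in $[\delta^2/2,3\delta^2]$, and by~\eqref{eq:rows},
\[
\|G_{\rm driver}+\lambda_0I\|_{\infty\to\infty}\le\lambda_0/4 .
\]
For the spike, $q\le h=p-1\le2\eta$, $p\le3$ and $g'(1)=0$. So $\|f'\|_1$ and $\|g'\|_1$ are at most $8\eta$, and
\[
\|G_{\rm spike}\|_{\infty\to\infty}\le64\eta^2\le B\lambda_0/4 .
\]
With $\lambda=B\lambda_0$, we can therefore write $-(BG_{\rm driver}+G_{\rm spike})=\lambda(I-N)$, where $\|N\|_{\infty\to\infty}\le1/2$. The matrix $N$ is symmetric by Lemma~\ref{lem:sym}. The binomial series for $(I-N)^{1/2}$ and $(I-N)^{-1/2}$ converge to symmetric matrices with $\infty\to\infty$ norm at most $2$. Take $S=\sqrt\lambda\,(I-N)^{1/2}$.

Finally, both $\ell_1$ norms are at most $3B\delta+8\eta$, and $\eta\le\eta^2/\delta\le B\delta$.
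\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:last}(a)]
We add auxiliary coordinates so that the waves satisfy the optimality conditions. Define $\beta,\beta'\in\R^T$ by $\beta_s=\ip{\zeta^0}{\Delta\xi^s}$ and $\beta'_t=\ip{\Delta\zeta^t}{\xi^0}$. Their entries are $O(B\delta)$. Put
\[
w^0=-S^{-1}\beta,\qquad w^t=w^0+S(e_1+\dots+e_t),\qquad w^*=w^0+S^{-1}\beta'.
\]
By Lemma~\ref{lem:root}, all entries of these vectors are $O(\sqrt B)$. Hence $Z=\|\xi^0\|_2^2-\ip{w^0}{w^*-w^0}$ satisfies $|Z|=O(BT)$. With $\mathbf 1\in\R^T$, define
\[
X^t=(\xi^t,\ w^t,\ \sqrt B\,\mathbf 1),\qquad
Y^t=(\zeta^t,\ w^t,\ \sqrt B\,\mathbf 1),\qquad
X^*=\Big(0,\ w^*,\ \Big(\sqrt B+\frac{Z}{T\sqrt B}\Big)\mathbf 1\Big).
\]
For $1\le s,t\le T$, we have
\begin{align*}
\ip{\Delta Y^t}{\Delta X^s}&=-(S^2)_{ts}+\ip{Se_t}{Se_s}=0,\\
\ip{Y^0}{\Delta X^s}&=\beta_s-\ip{S^{-1}\beta}{Se_s}=0,\\
\ip{\Delta Y^t}{X^*-X^0}&=-\beta'_t+\ip{Se_t}{S^{-1}\beta'}=0,\\
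\ip{Y^0}{X^*-X^0}&=-\|\xi^0\|_2^2+\ip{w^0}{w^*-w^0}+Z=0.
\end{align*}
So every $Y^t$ is orthogonal to all differences of the points $X^0,\dots,X^T,X^*$.

Replace each of the $2T$ auxiliary coordinates by $B'$ copies, each scaled by $1/\sqrt{B'}$. This preserves inner products. For a suitable $B'=O(B)$, it makes every auxiliary entry at most $1/2$ in absolute value. The dimension is now $O(BT)=O(T\eta^2/\delta^2)$. For $T=\lfloor c\,\delta^2m/\eta^2\rfloor$ and a small enough $c$, this is at most $m/8$. (If $T=0$ there is nothing to prove.) Pad all vectors with zeros to dimension $m$, and let $\F$ be the affine hull of $X^0,\dots,X^T,X^*$. Then $\OPT\le\|X^*\|_\infty\le1/2$.

We claim that $x^{(t)}=X^t$ for $0\le t\le T$. Suppose this holds at all earlier times. Then $r^{(t)}$ equals $p^2$ on the coordinates $j<t$ of each $(a,p)$-wave, and equals $1$ everywhere else. Hence $r^{(t)}X^t=Y^t$, which is orthogonal to all differences of points of $\F$. This proves the claim. Coordinate $t$ of the spike now gives $\|x^{(t)}\|_\infty\ge1+\delta+\eta$.
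\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:printed}]
Algorithm~1 of~\cite{EV19} runs~\eqref{eq:irls} with $\delta=\eps$, with all weights divided by $m$. It stops in three cases: no coordinate reaches the threshold; the total weight, in our scaling, exceeds $m/\eps$; or the average of the iterates of norm at most $m^{1/3}$ has norm at most $1+\eps$.

Use the instance above with $\eta=\delta=\eps$, so that $T=\lfloor cm\rfloor$. Give the driver $p=1+\eps+\eps/200$, and choose $a<1+\eps$ so close to $1+\eps$ that $(Ta+p)/(T+1)>1+\eps$. Let $m\ge27$ and $t\le T$. At time $t$, some coordinate exceeds the threshold. The total weight is at most $2m\le m/\eps$, since at most $m/8$ weights have changed and none exceeds $9$. All iterates have norm at most $3\le m^{1/3}$, so all of them enter the average. In coordinate $t$ of a driver, this average equals $(ta+p)/(t+1)>1+\eps$. So none of the three cases occurs.
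\end{proof}

\section{The Algorithm Analyses}

\subsection{Preliminaries on Electrical Energy}

For iteration~\eqref{eq:irls} with $M=1$, define the \emph{deficit} and the \emph{violation}
\[
\Phi_t=\|r^{(t)}\|_1-\E(r^{(t)}),\qquad V_t=\big(\|x^{(t)}\|_\infty-1-\delta\big)_+ .
\]
Note that $\Phi_0\le m$ and that all weights are at least $1$. The invariant of~\cite{EV19} states that $\Phi_t$ does not increase. The next lemma identifies the decrease.

\begin{lemma}\label{lem:gain}
For every $t\ge0$,
\[
\Phi_t-\Phi_{t+1}=\big\|x^{(t+1)}-x^{(t)}/\alpha^{(t)}\big\|^2_{r^{(t+1)}}\ \ge\ V_{t+1}^2 .
\]
\end{lemma}

\begin{proof}
Drop the index $t$, and mark time $t+1$ by a prime. By~\eqref{eq:pyth}, $\ip{rx}{x'}=\E(r)$, so
\[
\|x'-x/\alpha\|_{r'}^2=\E(r')-2\E(r)+\sum_ir_ix_i^2/\alpha_i
=\E(r')-\E(r)-\sum_ir_ix_i^2(1-1/\alpha_i).
\]
Since $\alpha_i\in\{1,x_i^2\}$, the last sum equals $\sum_ir_i(\alpha_i-1)=\|r'\|_1-\|r\|_1$. This proves the identity. The inequality follows from $|x_i|/\alpha_i\le1+\delta$ and $r'_i\ge1$.
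\end{proof}

A coordinate cannot exceed the threshold often without acquiring a large weight. Write $\nu^{(s)}_i=(|x^{(s)}_i|-1)_+$.

\begin{lemma}\label{lem:avg}
Let $\rho\ge3$, and let $J$ be a nonempty set of indices $s<t$ with $\|x^{(s)}\|_\infty\le\rho$. Then, for every $i$,
\[
\frac1{|J|}\sum_{s\in J}\nu^{(s)}_i\le\delta+\frac{\rho\ln r^{(t)}_i}{2|J|\ln\rho}.
\]
\end{lemma}

\begin{proof}
If $|x^{(s)}_i|<1+\delta$, then $\nu^{(s)}_i\le\delta$. Otherwise $\alpha^{(s)}_i=(x^{(s)}_i)^2$. By concavity of the logarithm, $u-1\le\rho\ln u/\ln\rho$ for $1\le u\le\rho$, so in this case $\nu^{(s)}_i\le\rho\ln\alpha^{(s)}_i/(2\ln\rho)$. Now sum over $J$. The numbers $\ln\alpha^{(s)}_i$ with $s<t$ are nonnegative and add up to $\ln r^{(t)}_i$.
\end{proof}

\subsection{Convergence Proof for Averaged Iterates}

\begin{proof}[Proof of Theorem~\ref{thm:avg}(b)]
Suppose that iterations $0,\dots,T$ all end without returning. The first test fails at time $T$, so $\eps\|r^{(T)}\|_1<\Phi_T\le m$. In particular, $\Phi_T>0$ and every weight is below $m/\eps$.

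Since $\rho\ge3$, an iterate that is not narrow has $V_t\ge\rho-5/4\ge\rho/2$. By Lemma~\ref{lem:gain}, at most $4m/\rho^2$ of the iterates $x^{(1)},\dots,x^{(T)}$ are of this kind.

Suppose that $n\ge1$ of the iterates $x^{(0)},\dots,x^{(T-1)}$ are narrow. Their average was rejected, so for some $i$ the mean of $\nu^{(s)}_i$ over them exceeds $\eps$. Lemma~\ref{lem:avg} with $\delta=\eps/2$ gives $n<\rho\ln(m/\eps)/(\eps\ln\rho)$. Altogether,
\[
T\le1+\frac{4m}{\rho^2}+\frac{\rho\ln(m/\eps)}{\eps\ln\rho}.
\]
Substitute $\rho=3(\eps m)^{1/3}$, and use $\ln(m/\eps)\le2\ln m$ and $\ln\rho\ge\frac13\ln(2\eps m)$.
\end{proof}

\subsection{Convergence Proof for Individual Iterates}

Fix $x^*\in\F$ with $\|x^*\|_\infty\le1-\gamma$, and let~\eqref{eq:irls} run forever. By~\eqref{eq:weak} and Lemma~\ref{lem:gain},
\[
\gamma\|r^{(t)}\|_1\le\Phi_t\le m .
\]
So the weights increase to a limit $\bar r$ with $\|\bar r\|_1\le m/\gamma$. By continuity, the iterates converge to $\bar x=x(\bar r)$, and $\Phi_t$ decreases to $\bar\Phi=\|\bar r\|_1-\E(\bar r)\ge0$. Let $\Gamma_s=\Phi_s-\bar\Phi$ be the decrease still to come at time $s$. Lemma~\ref{lem:gain} gives
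\begin{equation}\label{eq:tail}
\sum_{t>s}V_t^2\le\Gamma_s\le m .
\end{equation}
In particular $V_t\to0$, and so $\|\bar x\|_\infty\le1+\delta\le2$. The vectors
\[
\mu^{(s)}=(\bar r-r^{(s)})\,|\bar x|
\]
are nonnegative and coordinatewise nonincreasing in $s$, and $\|\mu^{(0)}\|_1\le2m/\gamma$.

We bound $\Gamma_s$ by comparison with a point between $x^{(s)}$ and $x^*$. It is important that the result is linear in $\nu^{(s)}$, because we will average it over $s$.

\begin{lemma}\label{lem:slack}
For every $s\ge0$ and $0\le\theta\le1$,
\[
\Gamma_s+2\theta\gamma\|\mu^{(s)}\|_1\le\theta^2m+2\ip{\mu^{(s)}}{\nu^{(s)}} .
\]
\end{lemma}

\begin{proof}
Write $r=r^{(s)}$, $x=x^{(s)}$ and $D=\bar r-r\ge0$. Let $w=(1-\theta)x+\theta x^*\in\F$. Apply~\eqref{eq:pyth} to $w$ with both weight vectors, and use $\bar r\ge D$:
\begin{align*}
\Gamma_s&=\E(\bar r)-\E(r)-\|D\|_1
=\|w-x\|_r^2-\|w-\bar x\|_{\bar r}^2+\sum_iD_i(w_i^2-1)\\
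&\le\|w-x\|_r^2+\sum_iD_i\big(2w_i\bar x_i-\bar x_i^2-1\big)
\le\|w-x\|_r^2+2\sum_iD_i|\bar x_i|\,(|w_i|-1).
\end{align*}
The last step uses $\bar x_i^2+1\ge2|\bar x_i|$. By~\eqref{eq:pyth} again,
\[
\|w-x\|_r^2=\theta^2\big(\|x^*\|_r^2-\E(r)\big)\le\theta^2\Phi_s\le\theta^2m .
\]
Finally, $|w_i|-1\le(1-\theta)(|x_i|-1)-\theta\gamma\le\nu^{(s)}_i-\theta\gamma$.
\end{proof}

\begin{lemma}\label{lem:decay}
Let $\rho\ge3$, and let $k,n\ge1$ be integers. If at least $kn$ of the iterates $x^{(0)},\dots,x^{(t)}$ have $\ell_\infty$ norm at most $\rho$, then
\[
\Gamma_t\le\frac{8\kappa^2m}{\gamma^2}+\frac{5m}{2^k},\qquad\text{where }\ \kappa=\delta+\frac{\rho\ln(m/\gamma)}{2n}.
\]
\end{lemma}

\begin{proof}
Set $\theta=2\kappa/\gamma$. If $\theta>1$, the claim follows from $\Gamma_t\le m$. Otherwise, split the first $kn$ such indices into consecutive blocks $J_1,\dots,J_k$ of size $n$. Let $t_l=\max J_l$ and $t_0=0$. By Lemma~\ref{lem:avg}, the mean of $\nu^{(s)}_i$ over any block is at most $\kappa$, for every $i$.

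For $s\in J_l$ we have $\Gamma_s\ge\Gamma_{t_l}$ and $\mu^{(t_l)}\le\mu^{(s)}\le\mu^{(t_{l-1})}$. Averaging Lemma~\ref{lem:slack} over $J_l$ therefore gives
\[
\Gamma_{t_l}+4\kappa\|\mu^{(t_l)}\|_1\le\theta^2m+2\kappa\|\mu^{(t_{l-1})}\|_1 .
\]
Call the left side $\Psi_l$. Then $\Psi_l\le\theta^2m+\Psi_{l-1}/2$, and $\Psi_0\le m+8\kappa m/\gamma\le5m$. Hence $\Gamma_t\le\Psi_k\le2\theta^2m+5m/2^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:last}(b)]
We must count the indices with $V_t\ge\eta$. Put
\[
\Lambda=\ln\frac{2m}{\gamma\eta},\qquad Q=\frac{m}{\gamma^2\eta^2},\qquad
k=\Big\lceil\log_2\frac{5m}{\eta^2}\Big\rceil=O(\Lambda),\qquad n=\lceil(\Lambda Q)^{1/3}\rceil .
\]
For $v\in\{\eta,2\eta,4\eta,\dots\}$, let $I_v=\{t\ge1:v\le V_t<2v\}$. By~\eqref{eq:tail}, $V_t\le\sqrt m$ for $t\ge1$, so only $O(\Lambda)$ of these classes are nonempty.

The iterates in $I_v$ have norm at most $\rho=3+2v$, and $\rho/v\le5/\eta$. If $|I_v|>kn$, apply Lemma~\ref{lem:decay} at the $kn$-th element $t$ of $I_v$. By~\eqref{eq:tail}, at most $\Gamma_t/v^2$ elements of $I_v$ come after $t$. Since $\kappa^2\le2\delta^2+\rho^2\Lambda^2/(2n^2)$, in all cases
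\[
|I_v|\le kn+\frac{16\,\delta^2m}{\gamma^2v^2}+\frac{100\,\Lambda^2Q}{n^2}+1
=\frac{16\,\delta^2m}{\gamma^2v^2}+O(\Lambda^{4/3}Q^{1/3}).
\]
Summing over the classes, and adding $1$ for the index $t=0$, gives $O(\delta^2Q+\Lambda^{7/3}Q^{1/3})$.
\end{proof}

\begin{thebibliography}{CKM{\etalchar{+}}11}
\providecommand{\etalchar}[1]{$^{#1}$}

\bibitem[ABH19]{ABH19} A.~Y. Aravkin, J.~V. Burke, and D.~He. IRLS for sparse recovery revisited: examples of failure and a remedy. arXiv:1910.07095, 2019.

\bibitem[BBKKM19]{BBKKM19} R.~Becker, V.~Bonifaci, A.~Karrenbauer, P.~Kolev, and K.~Mehlhorn. Two results on slime mold computations. \emph{Theoretical Computer Science}, 2019. arXiv:1707.06631.

\bibitem[CJJ+20]{CJJ20} Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T. Lee, A.~Sidford, and K.~Tian. Acceleration with a ball optimization oracle. In \emph{NeurIPS}, 2020.

\bibitem[CKM+11]{CKMST11} P.~Christiano, J.~A. Kelner, A.~Madry, D.~A. Spielman, and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In \emph{STOC}, 2011. arXiv:1010.2921.

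\bibitem[CMMP13]{CMMP13} H.~H. Chin, A.~Madry, G.~L. Miller, and R.~Peng. Runtime guarantees for regression problems. In \emph{ITCS}, 2013.

\bibitem[DT14]{DT14} Y.~Drori and M.~Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. \emph{Mathematical Programming}, 145, 2014.

\bibitem[ENV25a]{ENV25a} A.~Ene, T.~D. Nguyen, and A.~Vladu. Improved $\ell_p$ regression via iteratively reweighted least squares. arXiv:2510.01729, 2025.

\bibitem[ENV25b]{ENV25b} A.~Ene, T.~D. Nguyen, and A.~Vladu. Quasi-self-concordant optimization with Lewis weights. arXiv:2510.22088, 2025.

\bibitem[EV19]{EV19} A.~Ene and A.~Vladu. Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares. In \emph{ICML}, 2019. arXiv:1902.06391.

\bibitem[GPDO20]{GPDO20} N.~Golowich, S.~Pattathil, C.~Daskalakis, and A.~Ozdaglar. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. In \emph{COLT}, 2020.

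\bibitem[JLS22]{JLS22} A.~Jambulapati, Y.~P. Liu, and A.~Sidford. Improved iteration complexities for overconstrained $p$-norm regression. In \emph{STOC}, 2022. arXiv:2111.01848.

\bibitem[Law61]{Law61} C.~L. Lawson. \emph{Contributions to the Theory of Linear Least Maximum Approximation}. PhD thesis, UCLA, 1961.

\bibitem[NY83]{NY83} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[SV16]{SV16} D.~Straszak and N.~K. Vishnoi. IRLS and slime mold: equivalence and convergence. arXiv:1601.02712, 2016.

\end{thebibliography}
\end{document}
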